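# Certifying the Average Robustness Radius for Randomized Smoothing with the Optimal Drop

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier protected by randomized smoothing is usually assessed by drawing $m$ data points, certifying each from $n$ noisy copies, and averaging the radii. Seferis, Kollias and Cheng found that this loses a fraction of order $1/\sqrt n$ of the average radius. We ask how much of the loss is necessary when only the average has to be certified, still without assumptions on the classifier. We determine the optimal drop with its exact leading constant, and show that a single linear program attains it. In their model, for polynomially large $m\ge n^{2+\varepsilon}$, the optimal drop has order $1/(n\log^{3/2}n)$. We also determine the largest radius at which a constant fraction of the accuracy can be certified. Both constants are given by Bessel functions.

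## 1 Introduction

Randomized smoothing (RS) [3] gives a classifier a provable robustness radius by voting over noisy copies of the input. To accept such a model for an operational domain, one draws $m$ points from the domain, evaluates $n$ noisy copies of each, and reports the average radius or the certified accuracy. This takes $mn$ network executions.

Seferis, Kollias and Cheng [1] quantified the price of a small $n$. Suppose the probability $p_A$ of the correct class is uniform on $[\beta,1)$ across the domain. They find that point-wise certificates of confidence $1-\alpha$ retain a fraction
$$\approx 1-\Theta\, z_\alpha/\sqrt n \tag{1}$$
of the average radius. Here $z_\alpha=\Phi^{-1}(1-\alpha/2)$, and $\Theta$ is $2$ for $\beta=0.5$ and $1.64$ for $\beta\ge0.8$.

This procedure pays for $m$ confidence statements in order to report one number. We ask: **how much of the drop remains if only the reported number must be a valid lower bound?** Validity is still required for every classifier and every data distribution.

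The answer depends on an effective degree $D$, and on an exponent $\gamma$ such that $\Pr(1-p_A\le q)$ behaves like $q^\gamma$ for small $q$. The degree is about $\sqrt{n\log(m/n^\gamma)}$ for moderate $m$, and saturates at $n$ when $m$ is about $4^n$. Our contributions are as follows.

- The optimal drop of the average radius is an explicit constant times $\sigma\Pr(1-p_A\le D^{-2})/\sqrt{\log D}$ (Thm. 4.7). The lower bound holds at each distribution separately. One algorithm attains it without knowing $\gamma$.
- A constant fraction of the accuracy at radius $\sigma\Phi^{-1}(1-x/D^2)$ can be certified if $\sqrt x$ exceeds the first zero of the Bessel function $J_{\gamma-1}$. It cannot if $\sqrt x$ is smaller (Thm. 4.8).
- For $\beta=0.5$, $n=100$ and $m=50000$, a closed-form certificate retains more than 91% of the average radius in expectation (Thm. 5.1). Eq. (1) needs $n\approx6000$ for the same fraction.

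## 2 Related Work

The scaling law (1) is from [1], and was extended to more distributions and to vision-language models in [2]. Adaptive and sequential sampling reduce the cost of a point-wise certificate [4, 5]. Zargarbashi et al. [6] calibrate a cheap proxy whose false approvals are controlled on average over inputs. Sun et al. [7] advocate reporting the whole distribution of $p_A$. None of these works determines the best possible certificate for the average.

Statistically, the vote counts follow a binomial mixture. Our algorithm minimizes over all mixing laws compatible with the data. This idea goes back to Lord and Cressie [8] and is called $F$-localization by Ignatiadis and Wager [9]. Ye [10] studies its worst-case width for fixed $n$ and continuous functionals. The worst-case Wasserstein error for the mixing law has order $\max\{m^{-1/2},n^{-1},(n\log m)^{-1/2}\}$ [11–13], and minimax rates for threshold functionals appear in [14]. Limits on extrapolating to rare outcomes are studied for pass@$k$ in [15, 16]. A logarithmic gain in range is familiar from the unseen species problem [17]. We obtain exact constants at a given distribution, as $m$ and $n$ both grow, for a functional that is unbounded. To our knowledge these results are new for binomial mixtures too.

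Our proofs use the duality between polynomial approximation and moment matching [18]. They also use the classical link between one-sided approximation and Gauss quadrature [19], whose analogue for entire functions leads to Bessel zeros [20].

## 3 Preliminaries: Randomized Smoothing

For a classifier $f$ and a labelled point $(\mathbf x,y)$, let
$$q=1-p_A=\mathbb P[f(\mathbf x+\mathbf z)\ne y],\qquad \mathbf z\sim N(0,\sigma^2I).$$
By [3], the smoothed classifier is correct within radius $\sigma\rho(q)$ of $\mathbf x$, where $\rho(q)=\max\{0,\Phi^{-1}(1-q)\}$. Let $\mu$ be the law of $q$ over the domain. The average radius and the certified accuracy at radius $R>0$ are
$$\bar R(\mu)=\sigma\int\rho\,d\mu,\qquad acc_R(\mu)=\mu\big([0,1-\Phi(R/\sigma)]\big).$$

We observe the numbers $X_1,\dots,X_m$ of wrong votes at $m$ independent points. They are independent with law
$$\pi_\mu(j)=\int b_j\,d\mu,\qquad b_j(q)=\binom nj q^j(1-q)^{n-j}.$$

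Fix $\alpha\in(0,1)$. A possibly randomized function $\hat T$ of the counts is a **sound certificate** for a functional $T$ if $\mathbb P_\nu[\hat T\le T(\nu)]\ge1-\alpha$ for every law $\nu$ on $[0,1]$. Every law on $(0,1)$ already arises from a threshold classifier on the real line, so none can be excluded in advance.

> **Algorithm 1: Certifying the domain**
>
> 1. Let $\hat\pi$ be the empirical law of the counts. Set $r=\sqrt{\log((n+1)(n+2)/\alpha)/m}$.
> 2. Let $\mathcal C$ be the set of laws $\nu$ with $|\sqrt{\pi_\nu(\mathcal I)}-\sqrt{\hat\pi(\mathcal I)}|\le r$ for every interval $\mathcal I\subseteq\{0,\dots,n\}$.
> 3. Return $\inf_{\nu\in\mathcal C}\bar R(\nu)$ and the curve $R\mapsto\inf_{\nu\in\mathcal C}acc_R(\nu)$. If $\mathcal C$ is empty, return $0$.

Each infimum is a linear program in $\nu$. The Chernoff bound and the inequality $\mathrm{KL}(s\|t)\ge(\sqrt s-\sqrt t)^2$ show that $\mu$ violates a given constraint with probability at most $2e^{-mr^2}$. Hence $\mathbb P[\mu\in\mathcal C]\ge1-\alpha$, and all outputs are sound simultaneously, for all $m$ and $n$.

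## 4 Reducing the Drop

We let $n\to\infty$ with $m=m(n)$, and study the drop at a fixed law $\mu$. The following assumptions are in force throughout this section.

**(A1)** On some interval $[0,\eta_0]$, $\mu$ has a density $w$ that is regularly varying at $0$ with index $\gamma-1$, where $0<\gamma\le1$. That is, $w(sq)/w(q)\to s^{\gamma-1}$ as $q\to0$, for each $s>0$.

**(A2)** $m\ge n^{2\gamma+\varepsilon_0}$ for some $\varepsilon_0>0$. In addition, either $\log m=o(n)$, or $\mu$ dominates a positive multiple of Lebesgue measure on $[0,1]$.

The uniform model of [1] has $\gamma=1$, and a spike at $p_A=1$ corresponds to $\gamma<1$. The first part of (A2) makes the ordinary sampling error $m^{-1/2}$ negligible. The second part is used only for the lower bounds.

Let $H(t)=\frac12[(1+t)\log(1+t)+(1-t)\log(1-t)]$, and define
$$L=\log\frac m{n^\gamma},\qquad D=\max\{d\in[0,n]:2nH(d/n)\le L\},\qquad h=D^{-2},\qquad M=h\,w(h).$$
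Then $D^2\sim nL$ if $\log m=o(n)$, and $D=n$ exactly when $m\ge4^nn^\gamma$. By Karamata's theorem [23], $\mu([0,xh])\sim Mx^\gamma/\gamma$ for each $x>0$.

We write $A\lessapprox B$ for $A\le m^{o(1)}B$. This absorbs powers of $\log m$ and factors $n^{o(1)}$. The function $H$ is convex with $t^2/2\le H(t)\le t^2$, so for large $n$
$$L\ge\tfrac12\log m,\qquad n\le D^2\le nL,\qquad M=h^{\gamma+o(1)},\qquad M\lessapprox n^{-\gamma}\lessapprox \frac M{\sqrt{\log D}}. \tag{2}$$
The symbol $\|\cdot\|$ denotes the supremum norm on $[0,1]$ for functions and the total variation norm for measures. Constants $c,C>0$ may depend on all fixed parameters, but not on $n$.

### 4.1 The General Approach

We show that, near $q=0$, the counts reveal the integrals of polynomials of degree below $D$, and essentially nothing else. Coefficient bounds like the first one below are known [12, 14]. We include a proof because we need both the exact exponent and a small prefactor.

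**Lemma 4.1.**

1. If $P=\sum_j\phi_jb_j$ has degree at most $d\le n$, then $\max_j|\phi_j|\le2(1+d/\sqrt n)\,e^{nH(d/n)}\|P\|$.
2. If a signed measure $\tau$ annihilates all polynomials of degree at most $d$, where $1\le d<n$, then $\sum_j|\int b_j\,d\tau|\le\frac8\pi e^{-nH(d/n)}\|\tau\|$.

*Proof.* (1) We have $\phi_0=P(0)$ and $\phi_n=P(1)$, so let $0<j<n$. Put
$$F(z)=(1+z)^nP\Big(\frac z{1+z}\Big)=\sum_l\phi_l\binom nl z^l.$$
The rational function $P(\frac{y^2}{1+y^2})(\frac{y-i}{y+i})^d$ is bounded on the upper half-plane, and has modulus at most $\|P\|$ on the real line. By the maximum principle,
$$|F(y^2)|\le\|P\|\,|y+i|^{n+d}|y-i|^{n-d}\qquad(\operatorname{Im}y\ge0).$$

Let $x=j/n$, $v=2\sqrt{x(1-x)}$ and $y=\sqrt{x/(1-x)}\,e^{iu}$. Then $|y\pm i|^2=(1\pm s)/(1-x)$ with $s=v\sin u$. Cauchy's formula gives
$$|\phi_j|\,b_j(x)\le\|P\|\,\frac2\pi\int_0^{\pi/2}(1+s)^{\frac{n+d}2}(1-s)^{\frac{n-d}2}\,du .$$
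With $t=d/n$, the integrand equals $\exp\big(nH(t)-n\,\mathrm{KL}(\frac{1+t}2\|\frac{1+s}2)\big)$. By Pinsker's inequality it is at most $e^{nH(t)}e^{-n(s-t)_+^2/2}$.

Since $s\ge2vu/\pi$, the right side is at most $\|P\|e^{nH(t)}(t+\sqrt{\pi/(2n)})/v$. The standard bound $b_j(j/n)\ge1/(v\sqrt{2n})$ finishes the proof.

(2) Let $P=\sum_j\phi_jb_j$ with $\phi_j=\operatorname{sign}\int b_j\,d\tau$. For complex $\theta$,
$$|P(\sin^2\tfrac\theta2)|\le\big(|\sin\tfrac\theta2|^2+|\cos\tfrac\theta2|^2\big)^n=\cosh^n(\operatorname{Im}\theta).$$
Akhiezer's theorem [21] states the following. A real $2\pi$-periodic function that is analytic and bounded by $B$ on $|\operatorname{Im}\theta|<v$ is uniformly within $\frac8\pi Be^{-dv}$ of a trigonometric polynomial of degree less than $d$.

Here that polynomial can be taken even, so it is a polynomial in $q=\sin^2\frac\theta2$, and $\tau$ annihilates it. Finally, $\min_v\cosh^n(v)e^{-dv}=e^{-nH(d/n)}$. ∎

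**Lemma 4.2.** Fix $\varepsilon\in(0,1)$. Let $P$ be a sequence of polynomials that satisfies one of the following conditions:

1. $\deg P=o(D)$ and $\|qP'\|\lessapprox1$;
2. $\deg P+1\le(1-\varepsilon)D$ and $\|qP\|\lessapprox1/n$.

Then $\int P\,d(\nu-\mu)=o(M/\sqrt{\log D})$, uniformly over all data with $\mu\in\mathcal C$ and all $\nu\in\mathcal C$.

*Proof.* Write $P=\sum_j\phi_jb_j$. The integral equals $\sum_j\phi_j(\pi_\nu(j)-\pi_\mu(j))$, and by (2) it suffices to bound it by $n^{-\gamma}m^{-c}$. For every interval $\mathcal I$,
$$|\pi_\nu(\mathcal I)-\pi_\mu(\mathcal I)|\le\min\big\{4r,\;4r\sqrt{\pi_\mu(\mathcal I)}+4r^2\big\},\qquad r\lessapprox m^{-1/2}.$$

**[Case 1]** We have $qP'=\sum_{j\ge1}j(\phi_j-\phi_{j-1})b_j$, and $nH(\deg P/n)=o(L)$ by convexity. Lemma 4.1 gives $\sum_j|\phi_j-\phi_{j-1}|\lessapprox1$. By summation by parts, the integral is $\lessapprox m^{-1/2}$ in absolute value. This suffices by (A2).

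**[Case 2]** In the Bernstein basis of degree $n+1$, the coefficient of $qP$ with index $j+1$ is $\phi_j(j+1)/(n+1)$. Lemma 4.1 and convexity give $|\phi_j|\lessapprox e^{(1-\varepsilon)L/2}/(j+1)$. By (A1),
$$\sum_j\frac{\pi_\mu(j)}{j+1}=\int\frac{1-(1-q)^{n+1}}{(n+1)q}\,d\mu\le\int\min\Big\{1,\frac1{nq}\Big\}d\mu\lessapprox n^{-\gamma}.$$
Cauchy–Schwarz then gives $\sum_j\sqrt{\pi_\mu(j)}/(j+1)\lessapprox n^{-\gamma/2}$. Hence
$$\Big|\int P\,d(\nu-\mu)\Big|\lessapprox e^{(1-\varepsilon)L/2}\big(m^{-1/2}n^{-\gamma/2}+m^{-1}\big)\le2n^{-\gamma}e^{-\varepsilon L/2}.\qquad∎$$

### 4.2 The Impact of the Degree on the Robustness Radius

We replace the numerical approximation of $\Phi^{-1}$ used in [1] by an exact representation as a positive mixture of simple poles. Let $\ell(q)=(2\log(e/q))^{-1/2}$.

**Lemma 4.3.** There are a finite positive measure $\Omega$ on $[0,1]$ and a function $g_0$, analytic on $(-1,1)$, such that
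$$\Phi^{-1}(1-q)=S(q)+g_0(q),\qquad S(q)=\int\frac{\Omega(dt)}{q+t}\qquad(0<q<1).$$
On $(0,1]$ we have $q|S'(q)|\le C$ and $\Omega([0,q])\le Cq$. For $0<v\le1$, the rescaled measures $\Omega_v(A)=\Omega(vA)/(v\ell(v))$ satisfy
$$\Omega_v([0,u])\le C(u+u^{3/2}), \tag{3}$$
and they converge vaguely to Lebesgue measure on $[0,\infty)$ as $v\to0$.

*Proof.* The entire function $\Phi$ has no critical points. We first check that its only finite asymptotic values are $0$ and $1$.

Suppose $\Phi$ has another finite limit along a path to infinity. Since $|\Phi|\to\infty$ on the imaginary axis, the path eventually stays on one side of that axis, by symmetry the right side. There $1-\Phi(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$ uniformly. So the continuous function $z^2/2+\log z$ would converge along the path, which is impossible.

Hence $\Phi$ is a covering map over $\mathbb C\setminus\{0,1\}$, and $\Phi^{-1}$ continues analytically to $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$. The continuation takes no real value on the upper half-plane, because $\Phi(\mathbb R)\subset\mathbb R$. It increases on $(0,1)$, so it maps the upper half-plane into itself. Nevanlinna's representation theorem gives
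$$\Phi^{-1}(p)=c_0+c_1p+\int\Big(\frac1{x-p}-\frac x{1+x^2}\Big)\Lambda(dx),$$
with $\Lambda\ge0$ and $\Lambda((0,1))=0$. Let $\Omega$ be the restriction of $\Lambda$ to $[1,2]$, in the variable $t=x-1$. The remaining terms are analytic for $0<p<2$.

Differentiating and using Mills' ratio, we get
$$|S'(q)|=\int\frac{\Omega(dt)}{(q+t)^2}\sim\frac{\ell(q)}q\qquad(q\to0).$$
Thus $\Omega([0,q])\le4q^2|S'(q)|\le Cq\,\ell(q)$. This gives (3), since $\ell(\min\{vu,1\})/\ell(v)\le\sqrt{1+\log_+u}$.

The same asymptotics give $\int(s+u)^{-2}\Omega_v(du)\to1/s$ for each $s>0$. By (3), every vague limit point of $\Omega_v$ has this transform. Uniqueness of the Stieltjes transform identifies it as Lebesgue measure. ∎

For any $\gamma>0$, let $U(q)={}_2F_1(-k,k+\gamma;\gamma;q)$. This is the Jacobi polynomial of degree $k$ for the weight $q^{\gamma-1}$ on $[0,1]$, normalized by $U(0)=1$. Its zeros $q_1<\dots<q_k$ carry the Gauss rule $G$, a positive measure that agrees with $q^{\gamma-1}dq$ on polynomials of degree at most $2k-1$. The series shows that $U(-t)\ge1+k^2t/\gamma$ for $t\ge0$.

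We use two classical facts [22, Thms. 7.32.2 and 8.1.1]:
$$U(q)^2\le C(1+k^2q)^{1/2-\gamma}\ \text{ on }[0,\tfrac12],\qquad U(q)^2\le Ck^{2-2\gamma}\ \text{ on }[\tfrac12,1], \tag{4}$$
$$U\big(z^2/(2k)^2\big)\to\Gamma(\gamma)(z/2)^{1-\gamma}J_{\gamma-1}(z)\quad\text{locally uniformly in }\mathbb C. \tag{5}$$
In particular, $(2k)^2q_i$ tends to the square of the $i$-th positive zero of $J_{\gamma-1}$. Let $x_\gamma$ be the square of the first one. With the modified Bessel functions $K$ and $I$, define
$$B_\gamma=2\int_0^\infty u^{2\gamma-1}\frac{K_{\gamma-1}(u)}{I_{\gamma-1}(u)}\,du .$$
Both $x_\gamma$ and $B_\gamma$ are continuous in $\gamma>0$.

**Lemma 4.4.** Let $\gamma>0$, and for $t>0$ let $E_k(t)=\int_0^1\frac{q^{\gamma-1}dq}{q+t}-\int\frac{G(dq)}{q+t}$. Then
$$E_k(t)=\int_0^1\frac{U(q)^i}{U(-t)^i}\,\frac{q^{\gamma-1}dq}{q+t}\quad(i=1,2),\qquad \mathcal E_k:=\int E_k\,d\Omega\sim\frac{B_\gamma}{(2k)^{2\gamma}\sqrt{\log k}}.$$

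*Proof.* The polynomial $(1-U(q)^i/U(-t)^i)/(q+t)$ has degree at most $2k-1$ and equals $1/(q+t)$ at the nodes. This gives both identities. The case $i=2$ shows that $E_k$ is positive and decreasing.

In the case $i=1$, insert Rodrigues' formula and integrate by parts $k$ times:
$$E_k(t)=\frac1{U(-t)}\binom{k+\gamma-1}k^{-1}\int_0^1q^{\gamma-2}(1-q)^k\Big(1+\frac tq\Big)^{-k-1}dq .$$
Put $v=(2k)^{-2}$, $t=vu$ and $q=y/k$, and let $e_k(u)=v^{1-\gamma}E_k(vu)$. For $k\ge4$, the integrand in $y$ is at most $y^{\gamma-2}e^{-y}(1+u/(16y))^{-4}$. Its integral therefore converges to
$$\int_0^\infty y^{\gamma-2}e^{-y-u/(4y)}dy=2(u/4)^{(\gamma-1)/2}K_{\gamma-1}(\sqrt u).$$
By (5), $U(-vu)\to\Gamma(\gamma)(u/4)^{(1-\gamma)/2}I_{\gamma-1}(\sqrt u)$. Hence
$$e_k(u)\to2u^{\gamma-1}K_{\gamma-1}(\sqrt u)/I_{\gamma-1}(\sqrt u).$$
The convergence is locally uniform on $(0,\infty)$ by monotonicity.

The same majorant and $U(-t)\ge1$ give $e_k(u)\le C_\omega u^{-\omega}$ whenever $\max\{0,1-\gamma\}<\omega\le4$. Use some $\omega<1$ near $0$ and $\omega=2$ near infinity. By (3), both ends then contribute uniformly little to $\int e_k\,d\Omega_v$. Vague convergence gives $\int e_k\,d\Omega_v\to2B_\gamma$.

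Finally, $\mathcal E_k=v^\gamma\ell(v)\int e_k\,d\Omega_v$ and $\ell(v)\sim1/(2\sqrt{\log k})$. ∎

To localize near $q=0$, we use the Fejér polynomial of degree $a-1$,
$$\chi_a(q)=\Big(\frac{\sin(a\theta/2)}{a\sin(\theta/2)}\Big)^2,\qquad q=\sin^2\tfrac\theta2 .$$
It has $\chi_a(0)=1$. For $q\in[0,1]$ and $t\ge0$, it satisfies
$$0\le\chi_a(q)\le\min\Big\{1,\frac1{a^2q}\Big\},\qquad|\chi_a'(q)|\le2a^2,\qquad\chi_a(-t)\ge1+\frac{a^2-1}3t. \tag{6}$$
The second bound is Markov's inequality. The third holds because all zeros are positive and $\chi_a'(0)=-(a^2-1)/3$.

**Lemma 4.5.** Fix $\varepsilon\in(0,\frac14)$. Let $k=\lfloor(1-2\varepsilon)D/2\rfloor$, $a=\lfloor D/\log n\rfloor$ and $W=U^2\chi_a$.

1. For large $n$, we have $\deg W+1\le(1-\varepsilon)D$, $\|W\|\lessapprox1$, and $W(hs)\le C(1+s)^{1/2-\gamma}$ for $0\le hs\le1$.
2. If a sequence of functions satisfies $|F(hs)|\le C\min\{s^{-\gamma/2},s^{-\gamma-1/2}\}$ for $0<hs\le1$, then
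$$\int F\,d\mu=Mh^{-\gamma}\int_0^1F(q)\,q^{\gamma-1}dq+o(M).$$

*Proof.* (1) The degree bound follows from $a=o(D)$. On $[0,\frac12]$, (4) and (6) give $W(hs)\le C(1+s)^{1/2-\gamma}$ and $W\le C(1+k^2/a^2)\le C\log^2n$. On $[\frac12,1]$ they give $W\le CD^{-2\gamma}\log^2n$, which implies both bounds.

(2) Potter's bounds [23, Thm. 1.5.6] give, for each $\delta\in(0,1)$, an $\eta>0$ such that
$$(1-\delta)\min\{s^\delta,s^{-\delta}\}\le\frac{w(hs)}{w(h)s^{\gamma-1}}\le(1+\delta)\max\{s^\delta,s^{-\delta}\}\qquad(h,\,hs\le\eta). \tag{7}$$
Take $\delta=\gamma/4$. On $q>\eta$ we have $|F|\le Ch^{\gamma+1/2}$, which contributes $o(M)$ to each side. On $q\le\eta$, the two sides differ by at most
$$CM\int_0^{\eta/h}\min\{s^{-\gamma/2},s^{-\gamma-1/2}\}\,\Big|\frac{w(hs)}{w(h)}-s^{\gamma-1}\Big|\,ds .$$
This is $o(M)$ by (7) and dominated convergence. ∎

### 4.3 An Indistinguishable Distribution

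For the lower bounds, we move almost all the mass near $q=0$ onto Gauss nodes. We separate two cases.

- **Case I:** $\log m=o(n)$. Set $\lambda=\lceil2\log(mn)\rceil$.
- **Case II:** $\log m>\sqrt n$, and $\mu$ dominates a multiple of Lebesgue measure. Set $\lambda=\lceil2\log n\rceil$.

After splitting the sequence of sample sizes, these cases cover (A2).

Fix $\varepsilon\in(0,\frac14)$. Choose $\delta\in(0,\varepsilon)$ with $(1-\delta)\varepsilon^{4\delta}\ge1-\varepsilon$, and let $\gamma'=\gamma+\delta$. Put $a=\lfloor\varepsilon D/\lambda\rfloor$, which tends to infinity in both cases. The polynomial $\chi=\chi_{\lceil\varepsilon D\rceil}\,\chi_a^\lambda$ has degree at most $2\varepsilon D$.

Let $G$ be the Gauss rule for the weight $q^{\gamma'-1}$ with $k=\lceil(1+4\varepsilon)D/2\rceil$ nodes. Define
$$\tau=N\chi\cdot\big(G-q^{\gamma'-1}dq\big),\qquad N=(1-\varepsilon)Mh^{-\gamma'},\qquad\nu=\frac{(\mu+\tau)_+}{\|(\mu+\tau)_+\|}. \tag{8}$$
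For large $n$, we have $N\le n$, and $\tau$ annihilates all polynomials of degree at most $d=\lceil(1+\varepsilon)D\rceil$. In particular, $\mu+\tau$ has total mass $1$. With $q_*=e^2/a^2\to0$, (6) gives
$$|\tau|([q_*,1])\le Cne^{-2\lambda}\le Cn^{-3}. \tag{9}$$

**Lemma 4.6.** The negative part of $\mu+\tau$ is supported on a fixed interval $[\eta,1]$ with $\eta>0$, and has mass $\zeta=O(n^{-3}m^{-4})$. Every sound certificate $\hat T$ for a functional $T$ satisfies
$$\mathbb P_\mu[\hat T\le T(\nu)]\ge1-\alpha-o(1).$$

*Proof.* By (6), $\chi(hs)\le\min\{1,(\varepsilon^2s)^{-1}\}\le\varepsilon^{-4\delta}\min\{1,s^{-2\delta}\}$. With (7) and the choice of $\delta$, this gives $N\chi(q)q^{\gamma'-1}\le w(q)$ for $q\le\eta$. So the negative part is supported on $[\eta,1]$. In Case I, (9) bounds $\zeta$. In Case II, the subtracted density tends to $0$ uniformly on $[\eta,1]$, so $\zeta=0$.

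We now show that the two laws of the counts are close. Exactness of $G$, together with (2) and (6), gives
$$\|\tau\|\le2N\int_0^1\chi\,q^{\gamma'-1}dq\le CM(D/a)^{2\gamma'}+Cn^{-3}\lessapprox n^{-\gamma}.$$
Let $\tau_j=\int b_j\,d\tau$. If $d\ge n$, every $\tau_j$ vanishes. Otherwise $D<n$, and convexity gives $2nH(d/n)\ge(1+\varepsilon)L$. In either event, Lemma 4.1 yields
$$\sum_j|\tau_j|\lessapprox n^{-\gamma}e^{-(1+\varepsilon)L/2}. \tag{10}$$

We claim that there is an index $j_0$ such that
$$n^{-\gamma}\lessapprox\min_{j\le j_0}\pi_\mu(j),\qquad\sum_{j>j_0}|\tau_j|=o(1/m). \tag{11}$$

**[Case I]** Take $j_0=\lceil6nq_*+2\lambda\rceil$, which is both $o(n)$ and $m^{o(1)}$. For $q\le q_*$, the Chernoff bound gives $\mathbb P[\mathrm{Bin}(n,q)\ge j_0]\le2^{-j_0}\le(mn)^{-2}$. Together with (9), this proves the second part of (11).

For the first part, note that $(n+1)b_j$ is a probability density bounded by $n+1$, with mean $(j+1)/(n+2)$. For $j\le j_0$, it therefore gives mass at least $\frac14$ to the interval $[\frac1{4(n+1)},\frac{2(j_0+1)}n]$. On this interval, (A1) gives $n^{1-\gamma}\lessapprox w$.

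**[Case II]** Take $j_0=n$. Here $\pi_\mu(j)\ge c/(n+1)$ and $n=m^{o(1)}$, so (11) holds.

Let $\psi_j(x)=\min\{|x|,x^2/\pi_\mu(j)\}$. Then $(\sqrt{\pi_\nu(j)}-\sqrt{\pi_\mu(j)})^2\le\psi_j(\pi_\nu(j)-\pi_\mu(j))$ and $\psi_j(x+y)\le4\psi_j(x)+4|y|$. Since $\|\nu-(\mu+\tau)\|\le2\zeta$,
$$\sum_j\Big(\sqrt{\pi_\nu(j)}-\sqrt{\pi_\mu(j)}\Big)^2\le4\sum_{j\le j_0}\frac{\tau_j^2}{\pi_\mu(j)}+4\sum_{j>j_0}|\tau_j|+8\zeta .$$
By (10) and (11), the first sum on the right is $\lessapprox n^{-\gamma}e^{-(1+\varepsilon)L}=e^{-\varepsilon L}/m$. So the squared Hellinger distance is $o(1/m)$.

Hence the laws of $(X_1,\dots,X_m)$ under $\mu$ and $\nu$ are $o(1)$ apart in total variation. Soundness at $\nu$ gives the claim. ∎

### 4.4 Average Robustness Radius Drop

**Theorem 4.7.** Assume (A1), (A2), and that $\mu((\frac12,\frac12+u])=O(u^\kappa)$ as $u\to0$, for some $\kappa>2\gamma-1$. Define
$$\Delta=B_\gamma\,\frac{\sigma\,w(D^{-2})}{D^2\sqrt{\log D}} .$$

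1. With probability at least $1-\alpha$, the output $\hat R$ of Algorithm 1 satisfies $0\le\bar R(\mu)-\hat R\le(1+o(1))\Delta$.
2. For every sound certificate $\hat R$ and every $\varepsilon'>0$, we have $\bar R(\mu)-\hat R\ge(1-\varepsilon')\Delta$ with probability at least $1-\alpha-o(1)$.

*Proof.* By scaling, take $\sigma=1$, so that $\Delta=B_\gamma M/\sqrt{\log D}$. Note that $D^{-3}=o(\Delta)$.

Fix a smooth function $\xi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $A\ge4$, let
$$\rho_A(q)=\Phi^{-1}(1-q)\,\xi\big(A(q-\tfrac12)\big),\qquad g_A=\rho_A-S.$$
Then $0\le\rho-\rho_A\le C/A$, and the difference vanishes outside $(\frac12,\frac12+\frac1A]$. By Lemma 4.3, $g_A$ is smooth on $[0,1]$, with $\|g_A^{(i)}\|\le C_iA^{i-1}$ for $i\ge1$.

We use Jackson's theorem: for fixed $i$, a smooth function $g$ is within $C_id^{-i}\|g^{(i)}\|$ of a polynomial of degree $d\ge i$.

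**[Upper bound]** Take $\varepsilon,k,a,W$ as in Lemma 4.5. We construct a polynomial that lies below $\rho$.

Let $A=D^\omega$ with $2\gamma/(1+\kappa)<\omega<1$. Then $\int(\rho-\rho_A)\,d\mu=O(A^{-1-\kappa})=o(\Delta)$. Apply Jackson's theorem to $g_A'$ with a large $i$, integrate, and adjust the constant. This gives a polynomial $Q$ of degree at most $a$ with
$$0\le g_A-Q\le2D^{-3},\qquad\|Q'\|\le C.$$

For $V\in\{W,\chi_a\}$, define
$$P_V(q)=\int\Big(1-\frac{V(q)}{V(-t)}\Big)\frac{\Omega(dt)}{q+t}.$$
This is a polynomial of degree less than $\deg V$. Since $V\ge0$ on $[0,1]$ and $V(-t)\ge1$, we have $P_V\le S$. Therefore $P:=P_W+Q\le\rho$.

*Statistical error.* Decompose $P=(P_{\chi_a}+Q)+(P_W-P_{\chi_a})$. By (6) and $\Omega([0,t])\le Ct$,
$$Z:=\int\frac{\Omega(dt)}{\chi_a(-t)}\le\frac{C\log a}{a^2}\lessapprox\frac1n .$$
Differentiating under the integral gives $|qP_{\chi_a}'|\le q|S'|+2a^2Z\le C\log n$. Since $W(-t)\ge\chi_a(-t)$, we also have $|q(P_W-P_{\chi_a})|\le(1+\|W\|)Z\lessapprox1/n$.

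The two parts thus satisfy the two conditions of Lemma 4.2. On the event $\mu\in\mathcal C$,
$$\hat R\ge\inf_{\nu\in\mathcal C}\int P\,d\nu\ge\int P\,d\mu-o(\Delta)\ge\bar R(\mu)-\int(S-P_W)\,d\mu-o(\Delta).$$

*Approximation error.* We have
$$\frac{(S-P_W)(hs)}{\ell(h)}=W(hs)\int\frac{\Omega_h(du)}{W(-hu)(s+u)} .$$
Here $W(-hu)\ge(1+cu)^2$ and $s+u\ge\max\{s,\,s^{\gamma/2}u^{1-\gamma/2}\}$. By (3), the integral is at most $C\min\{s^{-\gamma/2},s^{-1}\}$. So Lemma 4.5 applies to $F=(S-P_W)/\ell(h)$.

Since $\chi_a(q)/\chi_a(-t)\le1$, Lemma 4.4 gives $\int_0^1(S-P_W)\,q^{\gamma-1}dq\le\mathcal E_k$. Therefore
$$\int(S-P_W)\,d\mu\le Mh^{-\gamma}\mathcal E_k+o(\Delta)=\big((1-2\varepsilon)^{-2\gamma}+o(1)\big)\Delta .$$
The algorithm does not depend on $\varepsilon$, so we may let $\varepsilon\to0$.

**[Lower bound]** Take $\tau$ and $\nu$ from (8), and fix $A=4$. Jackson's theorem with $i=5$, together with $\|\tau\|\le Cn\le CD^2$, gives $\int g_4\,d\tau=O(D^{-3})$. By (9), also $\int(\rho-\rho_4)\,d\tau=O(D^{-3})$.

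The quotient $(\chi(q)-\chi(-t))/(q+t)$ is a polynomial in $q$ that $G$ integrates exactly, and $\chi(-t)\ge1$. Lemma 4.4, applied with exponent $\gamma'$, therefore gives
$$\int S\,d\tau=-N\int\chi(-t)E_k(t)\,\Omega(dt)\le-N\mathcal E_k=-\Big(\frac{(1-\varepsilon)B_{\gamma'}}{(1+4\varepsilon)^{2\gamma'}B_\gamma}+o(1)\Big)\Delta .$$

The function $\rho$ is nonnegative and bounded on $[\eta,1]$, so $\bar R(\nu)\le\bar R(\mu)+\int\rho\,d\tau+C\zeta$. For small $\varepsilon$ and large $n$, this is at most $\bar R(\mu)-(1-\varepsilon')\Delta$. Lemma 4.6 completes the proof. ∎

**(Remark)** The condition at $q=\frac12$ keeps the corner of $\rho$ from dominating the drop. It is automatic for $\gamma<\frac12$. It holds for $\gamma<1$ if $\mu$ has a bounded density near $\frac12$, and for $\gamma=1$ if $p_A\ge\frac12$ throughout the domain. We do not determine the constant when $\gamma=1$ and the density is positive just above $q=\frac12$.

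### 4.5 Certified Accuracy Drop at Large Radii

A Clopper–Pearson certificate never exceeds $\sigma\Phi^{-1}(\alpha^{1/n})$, which corresponds to $q\approx\log(1/\alpha)/n$. Certificates for the domain reach further, up to a sharp threshold.

**Theorem 4.8.** Assume (A1) and (A2). Fix $x>0$ and let $R=\sigma\Phi^{-1}(1-x/D^2)$.

1. If $x>x_\gamma$, there is $c>0$ such that, for large $n$, Algorithm 1 certifies at least $c\cdot acc_R(\mu)$ with probability at least $1-\alpha$.
2. If $x<x_\gamma$, then for every $\varepsilon'>0$, every sound certificate for $acc_R$ is at most $\varepsilon'\cdot acc_R(\mu)$ with probability at least $1-\alpha-o(1)$.

*Proof.* Recall that $acc_R(\mu)=\mu([0,xh])\sim Mx^\gamma/\gamma$.

**[Case 1: $x>x_\gamma$]** Choose $x'\in(x_\gamma,x]$ below the square of the second zero of $J_{\gamma-1}$, and let $q_0=x'h$. Take $k,a,W$ as in Lemma 4.5. By (5), a small $\varepsilon$ ensures that $q_1/q_0\le1-c$ and $q_0<q_2$ for large $n$. Define
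$$\tilde U(q)=\prod_{i\ge2}\Big(1-\frac q{q_i}\Big),\qquad P_0=\Big(1-\frac q{q_0}\Big)\tilde U^2,\qquad P=P_0\,\chi_a .$$

On $[0,q_0]$ we have $0\le P\le1$. On $[q_0,1]$ we have $-ChW/q\le P\le0$. So $P\le\mathbf 1_{[0,xh]}$. These bounds also show that $P$ satisfies condition 2 of Lemma 4.2 and the hypothesis of Lemma 4.5(2).

The product $(q-q_1)\tilde U^2=-q_1U\tilde U$ integrates to zero against $q^{\gamma-1}$. Also $\tilde U\ge U\ge0$ on $[0,q_1]$. With (5), this gives
$$\int_0^1P_0\,q^{\gamma-1}dq=\Big(1-\frac{q_1}{q_0}\Big)\int_0^1\tilde U^2q^{\gamma-1}dq\ge ch^\gamma .$$
Multiplication by $\chi_a$ can only raise $P_0$ on $[q_0,1]$. On $[0,q_0]$ it lowers $P_0$ by at most $2a^2q_0=o(1)$. Lemma 4.5 now gives $\int P\,d\mu\ge(c-o(1))M$. If $\mu\in\mathcal C$, Lemma 4.2 yields $acc_R(\nu)\ge(c-o(1))M$ for all $\nu\in\mathcal C$.

**[Case 2: $x<x_\gamma$]** Take $\nu$ from (8). The first node of $G$ is asymptotic to $x_{\gamma'}h/(1+4\varepsilon)^2$, which exceeds $xh$ when $\varepsilon$ is small. Markov's inequality gives $\chi\ge1-8\varepsilon^2x$ on $[0,xh]$. Hence
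$$acc_R(\nu)\le M\Big(\frac{x^\gamma}\gamma-(1-\varepsilon)(1-8\varepsilon^2x)\frac{x^{\gamma'}}{\gamma'}+o(1)\Big).$$
For small $\varepsilon$ and large $n$, this is at most $\varepsilon'\cdot acc_R(\mu)$. Apply Lemma 4.6. ∎

**(Remark)** Point-wise Clopper–Pearson certification needs about $D^2\log(1/\alpha)/x_\gamma$ samples per point to reach this radius. Sound extrapolation from $n$ samples therefore extends to a budget of order $n\min\{n,\log m\}$, and no further.

## 5 Evaluation

This section evaluates the results analytically. We report no experiments on trained networks.

**The uniform model.** Let $p_A$ be uniform on $[\beta,1)$ with $\beta\ge\frac12$. Then $\gamma=1$, $x_1\approx5.78$, and numerical integration gives $B_1\approx1.26$. For $n^{2+\varepsilon_0}\le m\le e^{o(n)}$, Thm. 4.7 replaces (1) by the optimal ratio
$$1-\frac{(1+o(1))\,B_1}{\Phi'(\Phi^{-1}(\beta))\,D^2\sqrt{\log D}},\qquad D^2\sim n\log\frac mn .$$
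The confidence level does not appear in the leading term.

**Gaussian margins.** Consider a linear classifier whose signed distance to the decision boundary is normal with standard deviation $v>\sigma$. Mills' ratio shows that (A1) holds with $\gamma=\sigma^2/v^2$. The optimal drop is then $D^{-2\sigma^2/v^2+o(1)}$, so its exponent depends on the noise level. If $\sigma<v/\sqrt2$ and $m$ is polynomial in $n$, no sound certificate has a drop of order $1/\sqrt n$. At the boundary $\gamma=\frac12$, the constants are $B_{1/2}=\pi\log2$ and $x_{1/2}=\pi^2/4$.

**Finite samples.** The constants above are asymptotic. A simpler certificate shows that a large gain is already available at $n=100$.

Write $y(u)=\Phi^{-1}(\frac{1+u}2)=\sum_{i\text{ odd}}c_iu^i$. This series converges for $|u|<1$, by the continuation in Lemma 4.3. Code correct votes as $+1$ and wrong votes as $-1$. At one data point, let $Y_i$ be the average of all products of $i$ distinct votes, and let $Y=\sum_{i\le n}c_iY_i$. This depends only on the vote count. Let $\bar Y$ be its mean over the $m$ points, and let $O_n=\sum_{i\le n,\ i\text{ odd}}1/i$.

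**Theorem 5.1.** For all $m$ and $n$, the certificate $\hat R=\sigma\big(\bar Y-O_n\sqrt{\pi\log(1/\alpha)/m}\big)$ is sound. If $p_A$ is uniform on $[\frac12,1)$, then
$$\frac{\mathbb E[\hat R]}{\bar R(\mu)}\ge1-\frac\pi{4n}-\pi O_n\sqrt{\frac{\log(1/\alpha)}{2m}} .$$

*Proof.* From $y'=1/(2\Phi'(y))$ we get $(1/y')'=-y$ and $c_1=\sqrt{\pi/2}$. Thus $y'=c_1+y'F$, where $F(u)=c_1\int_0^uy$. By induction, all $c_i$ are nonnegative. Since $F(1)=1$, a second induction gives $ic_i\le c_1$.

Given $q$, we have $\mathbb E[Y]=\sum_{i\le n}c_i(1-2q)^i$. This is at most $\Phi^{-1}(1-q)$ for $q\le\frac12$, and at most $0$ otherwise. So it is at most $\rho(q)$. Also $|Y|\le c_1O_n$, and Hoeffding's inequality gives soundness.

In the uniform model, $1-2q$ is uniform on $[0,1]$ and $\bar R(\mu)=\sigma/c_1$. Moreover,
$$\frac{\bar R(\mu)}\sigma-\mathbb E[Y]=\sum_{i>n}\frac{c_i}{i+1}\le c_1\sum_{i>n,\ i\text{ odd}}\frac1{i^2-1}\le\frac{c_1}{2n}.$$
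Subtracting the Hoeffding term and dividing by $\bar R(\mu)/\sigma$ gives the claim. ∎

For $n=100$, $m=50000$ and $\alpha=0.001$, the bound exceeds $0.915$, including the error from sampling the domain. Eq. (1) does not count that error, and reaches $0.915$ only at $n\approx6000$.

## 6 Conclusion

In the model of [1], the $1/\sqrt n$ drop is the price of certifying each point separately. When only the average has to be certified, the same votes give a drop below $1/n$. We determined the optimal drop and the largest certifiable radius with exact constants, and one linear program attains both.

These certificates concern the domain and do not identify which inputs are robust. The lower bounds apply to methods that use $n$ correct-or-wrong votes per point. They do not cover methods that vary $n$ between points or that use the geometry of the noisy inputs.
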